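\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{Instance-optimal species tree estimation from gene tree topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the multispecies coalescent, a species tree branch of length $f$ is commonly said to require about $f^{-2}$ gene tree topologies. We show that far fewer can suffice, and give a method that is nearly optimal on every species tree. To each internal branch we attach an explicit number $I=f^2ab/\tau$, where $a$ and $b$ are the effective numbers of lineages entering the branch from its two children and $\tau$ is the local waiting time to coalescence. With $n$ sampled individuals, no method can tell the branch from a polytomy using $o(1/(I\log n))$ genes. Conversely, one polynomial-time algorithm, given only unrooted gene tree topologies and an outgroup, recovers the whole species tree from $O((1+1/\min I)\log^5 n)$ genes. Up to logarithms, the requirement is $f^{-1}$ for large balanced trees and $f^{-3/2}$ for large caterpillars, whereas ASTRAL needs order $f^{-2}$ on both. For three recently diverged species, the requirement falls as the cube of the number of individuals sampled per species.
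\end{abstract}

\section{Introduction}

Because of incomplete lineage sorting, different regions of a genome have different genealogies. The standard model of this effect is the multispecies coalescent (MSC)~\cite{Kingman,RY}, in which lineages are traced backward through the species tree and any two in the same population merge at rate one. Summary methods, such as ASTRAL~\cite{astral} and NJst~\cite{njst}, estimate the species tree from the unrooted topologies of many independent gene trees.

Shekhar, Roch and Mirarab~\cite{SRM} proved that the exact version of ASTRAL, denoted ASTRAL*, succeeds with $O(f^{-2}\log n)$ genes when the shortest internal branch has length $f$. They also constructed trees on which ASTRAL* needs this many. They left two related questions open. The first is how well any method based on topologies can do, and whether some method is asymptotically better than ASTRAL. The second is how the requirement depends on the rest of the tree. In their simulations, at equal $f$, a balanced tree needed fewer genes than a caterpillar. A ``double-quartet'' tree with long basal branches needed the most, although its gene trees were the least discordant.

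Later work has studied the large-sample error of quartet methods~\cite{Chan}, their behavior under duplication and loss~\cite{HLR}, and the variance of the distances used by NJst~\cite{Roch18}. The number of genes needed to observe every species tree bipartition is bounded in~\cite{UWR,McNulty}. Sayyari and Mirarab~\cite{polytomy} gave a quartet test for polytomies, whose requirement again grows as $f^{-2}$, and noted that other tests might have more power. With exact coalescence times, order $f^{-1}$ genes suffice~\cite{glass,Roch13}; sequence data are treated in~\cite{metal,MR}. It has also long been known, from calculations for three populations~\cite{Takahata} and from simulations~\cite{MK}, that sampling more individuals helps when divergences are recent. To our knowledge, no method using topologies alone has been proved to beat the rate $f^{-2}$ on balanced or caterpillar trees, or to be nearly optimal on every tree.

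In the worst case $f^{-2}$ cannot be improved, since an unrooted gene tree on four leaves is a single trinomial draw. In this paper we therefore treat both questions tree by tree. We define a number $I(e)$ for each internal branch $e$ and prove three results. First, one algorithm recovers every species tree from about $1+\max_e 1/I(e)$ genes. Second, with substantially fewer than $1/I(e)$ genes the data hold no evidence that $e$ exists. Third, ASTRAL* can fall short of this rate by a power of $1/f$. Table~\ref{tab} gives examples.

\begin{table}[t]
\centering
\caption{Numbers of genes needed, up to powers of $\log n$, when the short branches have length $f$. The families are defined in Section~\ref{sec:model}. In the last row $f$ is small compared with $k^{-2}$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
\textbf{Species tree} & \textbf{Best possible} & \textbf{ASTRAL*}\\ \hline
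Large balanced tree & $f^{-1}$ & $f^{-2}$\\ \hline
Large caterpillar & $f^{-3/2}$ & $f^{-2}$\\ \hline
Quartet on a long stem & $f^{-2}$ & $f^{-2}$\\ \hline
Three recent species, $k$ individuals each & $f^{-2}k^{-3}$ & at least $f^{-2}k^{-2}$\\ \hline
\end{tabular}
\end{table}

The improvement arises because other lineages act as a clock. Suppose two lineages enter a branch of length $f$. The branch raises the probability that they form a cherry in the gene tree by about $f$. If few other lineages are nearby, they form a cherry with constant probability anyway, and $f^{-2}$ genes are needed to see the excess. If many other lineages join soon afterwards, the background probability falls to some small $\tau$, and $\tau f^{-2}$ genes are enough. The difficulty is to use this effect at all depths of an unknown tree, where even a tiny bias would overwhelm the signal.

\section{Theoretical bounds}

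We state the results here and prove them in Appendix~\ref{app}.

Let $S$ be a rooted binary species tree with finite, nonnegative branch lengths in coalescent units. It need not be ultrametric. One or more individuals are sampled from each species, and $n$ is their total number. One child of the root is a known \emph{outgroup} species with a single individual $o$. The remaining species, at least three, form the \emph{ingroup}. We do not assume that $o$ is an outgroup in the gene trees. The data are the unrooted topologies of $m$ independent gene trees generated by the MSC. The letters $c$ and $C$ denote positive absolute constants whose values may change.

A \emph{clade} is the set of individuals below a node of $S$, and that node is its root. For a clade $X$ and a point $p$ at or above its root, the \emph{effective number of lineages} $\lambda(X,p)\ge1$ is defined by three rules.
\begin{itemize}
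\item At the tip of a species with $k$ individuals, $\lambda=k$.
\item Moving up a distance $t$ multiplies $1-1/\lambda$ by $e^{-t}$.
\item At the root $v$ of a clade with children $X_1,X_2$, we have $\lambda(X_1\cup X_2,v)=\lambda(X_1,v)+\lambda(X_2,v)$.
\end{itemize}
Up to a constant factor, this is the mean number of lineages ancestral to $X$ at $p$.

An \emph{internal branch} joins two internal nodes of the ingroup. These are exactly the internal edges of the unrooted species tree. Let $e$ be such a branch, with length $f$, lower endpoint $v$ and child clades $A,B$. Put $a=\lambda(A,v)$ and $b=\lambda(B,v)$. Side clades $V_1,V_2,\dots$ join the path from $v$ to the root at distances $f=t_1\le t_2\le\cdots$ from $v$; the last one is $\{o\}$. Let $\lambda_i$ be the effective number of lineages of $V_i$ where it joins. Define
\begin{equation}\label{eq:def}
K(t)=a+b+\sum_{i:\,t_i\le t}\lambda_i,\qquad
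\tau=\min_{t\ge0}\Big(t+\frac1{K(t)}\Big),\qquad
I(e)=\frac{f^2ab}{\tau}.
\end{equation}
Informally, $\tau$ is the time a lineage at $v$ waits for its next merger. Let $I(S)$ be the minimum of $I(e)$ over internal branches.

\subsection{Upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every species tree $S$ with $I(S)>0$ and every $\epsilon\in(0,1)$, the polynomial-time algorithm below returns the topology of $S$ with probability at least $1-\epsilon$ whenever
\begin{equation}\label{eq:upper}
m\ \ge\ C\Big(1+\frac1{I(S)}\Big)\log^5\frac n\epsilon .
\end{equation}
Its only inputs are $\epsilon$, the unrooted gene tree topologies, the assignment of individuals to species, and the identity of $o$.
\end{theorem}

\begin{remark}
Since $a,b\ge1$ and $\tau\le1/2$, we always have $I(e)\ge2f^2$. Apart from logarithms, \eqref{eq:upper} is therefore never worse than the bound of~\cite{SRM}.
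\end{remark}

\paragraph{The algorithm.}
Let $\ell=\log(n/\epsilon)$, and let $C_0,C_1,C_2$ be absolute constants fixed in the proof. Set aside $r=\lceil C_2\ell\rceil$ \emph{pilot} genes, and split the others into $r$ batches of equal size $s$, discarding any remainder.

Let $X$ be a set of ingroup individuals and $y$ an ingroup individual outside $X$. In a gene tree, consider the subtrees hanging off the path from $y$ to $o$. Let $d_X(y)$ count those with \emph{at least one} leaf in $X$, and let $W_X(y)$ count those with \emph{all} leaves in $X$. For disjoint sets $X,Y,Z$ we make the following definitions, breaking ties by fixed rules.

\begin{enumerate}
\item \emph{Depths.} Fix $y\in Y$. Let $\hat h(X,Y)$ be the median over batches of the batch average of $d_X(y)$. Say that $X$ \emph{dominates} $Y$ if $\hat h(X,Y)>\hat h(Y,X)+2C_0$.

\item \emph{Representatives.} Restrict a pilot gene to $X\cup Y\cup\{o\}$ and root it at $o$. A \emph{contact} is a subtree in which one child has all its leaves in $X$ and the other has all its leaves in $Y$. Take the pilot gene with the most contacts, and let $\nu(X,Y)\ge1$ be their number. Form $R(X,Y)$ by picking one leaf of $Y$ from each contact.

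\item \emph{Tests.} Let $\nu=\min\{\nu(X,Y),\nu(X,Z)\}$. Take subsets $R\subseteq R(X,Y)$ and $R'\subseteq R(X,Z)$ of size $\nu$. For each batch put
\[
U_R=\sum_{\text{genes in the batch}}\Big(\frac1n+\frac1\nu\sum_{y\in R}W_X(y)\Big),
\]
and define $U_{R'}$ likewise. The batch \emph{votes} for $(X;Y,Z)$ if
\[
\sqrt{U_R}-\sqrt{U_{R'}}>\kappa,\qquad\text{where }\kappa=10\sqrt{C_1\ell^3/\nu}.
\]
The test $(X;Y,Z)$ \emph{passes} if more than half of the batches vote for it, or if $\hat h(X,Y)>\hat h(X,Z)+2C_0$. The rooted triple $XY|Z$ is \emph{certified} if $(X;Y,Z)$ or $(Y;X,Z)$ passes.
\end{enumerate}

The algorithm maintains a partition of the ingroup into clusters, initially the species. A pair of clusters $\{X,Y\}$ is \emph{admissible} if, for every other cluster $Z$, either $XY|Z$ is certified or both $X$ and $Y$ dominate $Z$. While at least three clusters remain, merge an admissible pair $\{X,Y\}$ such that no member of any admissible pair is dominated by both $X$ and $Y$. If there is no such pair, report failure. Finally, join the last two clusters and attach $o$. Fewer than $2n$ clusters are ever formed, so the running time is polynomial in $n$ and $m$.

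\medskip
The proof (Appendix~\ref{app:upper}) uses the exchangeability of lineages within a population, which also underlies the consistency of NJst~\cite{ustar}. It makes $W_X(y)$ and $W_X(z)$ exactly balanced once $y$, $z$ and $X$ share a population, however the other individuals are related. Thus all individuals can serve as the clock before their positions are known. The representatives spread the average over many distinct lineages. The domination rule handles clusters that carry too few lineages to be tested against.

\subsection{Lower bounds}

\subsubsection{Arbitrary methods}

Let $S/e$ be the tree obtained by giving $e$ length zero and adding $f$ to the two branches just below it. In $S/e$, the clades $A$, $B$ and $V_1$ meet in a polytomy. Write $p_S$ for the distribution of the \emph{rooted} gene tree topology under $S$.

\begin{theorem}\label{thm:lower}
For every species tree $S$ and every internal branch $e$,
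\begin{equation}\label{eq:hell}
\sum_G\Big(\sqrt{p_S(G)}-\sqrt{p_{S/e}(G)}\Big)^2\le C\,I(e)\log n .
\end{equation}
Consequently, if $m\,I(e)\log n\le c$, the laws of $m$ gene tree topologies under $S$ and $S/e$ are within total variation distance $0.1$. There is then a tree $S'$, one nearest-neighbor interchange away from $S$, such that every method errs with probability at least $0.4$ on $S$ or on $S'$.
\end{theorem}

Coalescence times would carry information of order $f$ rather than $f^2$, so the proof must use the fact that they are hidden. In Appendix~\ref{app:lower} we generate the gene tree from independent clocks, one for each pair of lineages. The derivative with respect to the branch length then becomes a sum of nearly orthogonal terms.

\subsubsection{ASTRAL*}

With several individuals per species, ASTRAL* maximizes the number of quartets of individuals on which the species tree and the gene trees agree~\cite{multi}.

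\begin{theorem}\label{thm:astral}
For every species tree and every internal branch of length $f>0$, ASTRAL* returns a wrong tree with probability at least $0.4$ whenever
\[
Cab\ \le\ m\ \le\ \frac{c}{f^2ab}.
\]
\end{theorem}

\begin{remark}
The upper end of this range is $c/(\tau I(e))$. On a sufficiently short branch, ASTRAL* thus loses at least the factor $1/\tau$ supplied by the clock. The constructions of~\cite{SRM} isolate the short branch with long ones, whereas this bound holds in any surrounding tree.
\end{remark}

The proof (Appendix~\ref{app:astral}) bounds the variance of a difference of quartet scores from below and then, as in~\cite{SRM}, applies the Berry--Esseen theorem.

\subsection{Summary of results}

No lower bound can hold for one tree alone, because a method may ignore the data and output that tree. We use the usual two-point benchmark instead. Let $m^*(S)$ be the least $m$ such that, for every tree $S'$ with a different topology, some test tells $S$ from $S'$ with both error probabilities at most $1/3$. The test may know both trees with their branch lengths and may use unlimited computation. Clearly $m^*(S)\ge1$, and Theorem~\ref{thm:lower} gives $m^*(S)\ge c/(I(S)\log n)$. By Theorem~\ref{thm:upper}, our algorithm recovers \emph{every} $S$ with probability at least $1-1/n$ from
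\[
O\big(m^*(S)\log^6 n\big)
\]
genes. This is the sense in which it is instance-optimal.

\section{Model species trees}\label{sec:model}

We now evaluate $I(S)$ for large versions of the shapes simulated in~\cite{SRM}, and for samples with many individuals. The two branches at the root of $S$ have arbitrary lengths. We write $\asymp$ for equality up to absolute constant factors. The calculations are in Appendix~\ref{app:model}.

\begin{claim}\label{cl:shape}
Sample one individual per species and let $0<f\le1/16$.
\begin{enumerate}
\item If the ingroup is a complete balanced tree with at least $1/f$ species, and all internal branches have length $f$, then $I(S)\asymp f/\log(1/f)$.
\item If the ingroup is a caterpillar with at least $f^{-1/2}$ species, and all internal branches have length $f$, then $I(S)\asymp f^{3/2}$.
\item If a shortest internal branch has length $f$ and lies inside a four-species clade whose stem has length at least $1$, then $I(S)\asymp f^2$.
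\end{enumerate}
In the first two cases, the tree $S'$ in Theorem~\ref{thm:lower} can be replaced by a relabeling of $S$.
\end{claim}

Hence, for $n$ polynomial in $1/f$, the three shapes require $f^{-1+o(1)}$, $f^{-3/2+o(1)}$ and $f^{-2+o(1)}$ genes. The first two exponents cannot be improved even by a method that is told the unlabeled tree and its branch lengths. In the first two cases there is a branch with $a=b=1$, and in the third $ab\le2$. So ASTRAL* needs order $f^{-2}$ genes on all three. On balanced trees, topologies alone attain, up to logarithms, the rate $f^{-1}$ previously known with exact coalescence times.

\begin{claim}\label{cl:ind}
Let the ingroup have three species with $k$ individuals each, an internal branch of length $f$, and terminal branches of lengths $t$, $t$ and $t+f$, the first two belonging to the sister species. Then $I(S)\asymp f^2k_*^3$, where $k_*=\min\{k,1+1/t\}$.
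\end{claim}

For example, if $t=f<1$ and $k=\lceil f^{-2/3}\rceil$, a number of genes polylogarithmic in $1/f$ suffices.

\section{Discussion}

\subsection{Gene tree error and other limitations}

We assume error-free gene trees. Our gain comes from gene tree edges of length about $\tau$, which are hard to estimate from short sequences when $\tau$ is small. How much of the gain survives estimation error is open.

The algorithm needs an outgroup, although the lower bound holds even for rooted gene trees. We have not optimized the logarithmic factors or the constants, and we do not claim that the algorithm as written beats ASTRAL on data sets of present size. Finally, we bound $m^*(S)$ only from below, which is the direction needed for optimality. The algorithm may succeed on $S$ before every competing tree has been statistically excluded.

\subsection{Practical implications}

The length of a branch does not by itself determine how hard it is to resolve. A short branch inside a large radiation can be much easier than one surrounded by long branches, because the lineages that cause discordance also record time. The ordering in Claim~\ref{cl:shape} matches the one observed in~\cite{SRM}. Those experiments, however, concern constant factors for particular methods on eight species, which our bounds do not predict.

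The quantity $I(e)$ also indicates when more sampling helps. An added species increases it when it brings a separate lineage close to the branch, even if the species lies outside the clade in question. In Claim~\ref{cl:ind}, added individuals have a cubic effect until $k$ reaches about $1/t$, and only a bounded effect afterwards.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and definitions}

We identify a lineage with its set of sampled descendants. The lowest common ancestor in $S$ of $X$ and $Y$ is written $X\vee Y$; for two individuals of one species it is the tip. For disjoint clades put $\lambda(X,Y)=\lambda(X,X\vee Y)$. The lineages \emph{at} a node are those entering it from below. For a branch $e$, let $N_A$ and $N_B$ be the numbers of lineages of $A$ and $B$ at $v$. From \eqref{eq:def} and $K\le n$ we have
\begin{equation}\label{eq:tau}
\frac1n\le\tau\le\frac1{a+b},\qquad \tau\ge\min\Big\{f,\frac1{a+b}\Big\}.
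\end{equation}

We use three standard properties of the MSC.

\emph{Restriction.} The genealogy of a subset of the individuals follows the MSC. So does the future genealogy of a subset of the current lineages, given the past.

\emph{Exchangeability.} Given the history below a point, the lineages at that point play symmetric roles in the rest of the genealogy.

\emph{Pair clocks} (a form of the lookdown construction~\cite{DK}). Number the individuals and call them all active. For each pair $i<j$, let a clock ring at an independent $\mathrm{Exp}(1)$ distance above $i\vee j$. Scan from the tips upward. When the clock of $i<j$ rings and both are active, merge their lineages and deactivate $j$. Each lineage has one active member, and the clock of two active members has not yet rung. By lack of memory, this generates the MSC. The construction can also be started from any collection of lineages. The operations of two disjoint pairs commute, so the topology depends only on the relative order of clocks that share an index.

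The next lemma is a technical tool. It combines the usual differential inequality for Kingman's coalescent (see~\cite{Aldous}) with an energy computation in the style of~\cite{Lyons}.

\begin{lemma}\label{lem:N}
Let $N$ be the number of lineages ancestral to a clade $X$ at $p$, and let $\lambda=\lambda(X,p)$. Then $\E N^2\le4\lambda^2$. There is a deterministic probability measure $\mu$ on $X$ such that two independent draws from $\mu$ share a lineage at $p$ with probability $1/\lambda$. In particular, $\E[1/N]\le1/\lambda$ and $\PP(N\ge\lambda/2)\ge1/2$.
\end{lemma}

\begin{proof}
We work upward from the tips. Along a branch, $u=(\E N^2)^{1/2}$ satisfies
\[
2uu'=-\E\Big[\binom N2(2N-1)\Big]\le-u^3+\tfrac32u^2 ,
\]
so $u'\le u-u^2/2$. The function $2\lambda$ satisfies this with equality, since $\lambda'=\lambda-\lambda^2$. Thus $u\le2\lambda$ is preserved along branches. It is preserved at nodes by Minkowski's inequality.

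Take $\mu$ uniform at a tip. Along a branch, the probability that the draws lie in different lineages is multiplied by $e^{-t}$. At a node, mix the two measures with weights proportional to their values $\lambda_1,\lambda_2$. The draws then share a lineage with probability $\sum_i\lambda_i^2(\lambda_1+\lambda_2)^{-2}\lambda_i^{-1}=1/(\lambda_1+\lambda_2)$. The last assertions follow from $\sum_L\mu(L)^2\ge1/N$, where $L$ ranges over the lineages, and from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that no false triple is certified and that every sibling pair is admissible. We then deduce that each merger is correct. All clades here lie in the ingroup. Union bounds run over the at most $8n^3$ triples of disjoint clades of $S$, a family that does not depend on the data. By \eqref{eq:upper} we may assume
\begin{equation}\label{eq:s}
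s\ge C_3\ell^4\big(1+1/I(S)\big),
\end{equation}
where $C_3$ is a large constant chosen last.

\begin{lemma}[Depths]\label{lem:depth}
For disjoint clades $X,Y$ put $h(X,Y)=2\log\lambda(X,Y)+2\log\lambda(X,o)$. For suitable $C_0$ and $C_2$, with probability at least $1-\epsilon/3$ we have $|\hat h(X,Y)-h(X,Y)|\le C_0$ for all such pairs. Also, for each clade $X$, a single gene satisfies $\max_yW_X(y)\le C\log n$ with probability at least $1-n^{-4}$.
\end{lemma}

\begin{proof}
Fix $y\in Y$. Let $D_y$ be the number of ancestors of $y$ in the rooted gene tree restricted to $X\cup\{y\}$. Given the number $N$ of lineages of $X$ at $X\vee Y$, it is a sum of independent Bernoulli$(2/j)$ variables, $2\le j\le N+1$. Hence $\E D_y=2\E\log N+O(1)$ and $\E2^{D_y}\le n^2$. Lemma~\ref{lem:N} and Jensen's inequality, applied to $N$ and to $1/N$, give $\E\log N=\log\lambda(X,Y)+O(1)$. The same statements hold for $D_o$, with $\lambda(X,o)$.

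Now restrict to $X\cup\{y,o\}$. Let $J$ be the number of proper ancestors of the most recent common ancestor of $y$ and $o$. Counting the subtrees along the two arms of the path gives
\[
D_y+D_o-2J-2\le d_X(y)\le D_y+D_o .
\]
When $j$ lineages remain in the root population, $y$ and $o$ are still separate with probability at least $\prod_{i>j}(1-1/\binom i2)=(j-1)/(j+1)$. A given lineage takes part in the next merger with probability $2/j$. Therefore $\E J\le\sum_{j\ge2}4/(j(j+1))=2$, and $\E d_X(y)=h(X,Y)+O(1)$.

The exponential moments give $\PP(d_X(y)>C\log n)\le n^{-5}$. Since $W_X(y)\le d_X(y)$, the last assertion follows. They also give $\E d_X(y)^2\le C\log^2n$. By \eqref{eq:s} and Chebyshev's inequality, a batch average is within $1$ of its mean with probability at least $0.99$. So the median fails with probability at most $e^{-cr}$, and a union bound finishes the proof.
\end{proof}

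\begin{lemma}[Representatives]\label{lem:pilot}
For suitable $C_2$, with probability at least $1-\epsilon/3$ the pilot genes have the following properties for all disjoint clades $X,Y,Z$.
\begin{enumerate}
\item[(i)] $\nu(X,Y)\ge\min\{\lambda(X,Y),\lambda(Y,X)\}/24$.
\item[(ii)] Let $q=X\vee Y\vee Z$, and let $R$ be either set used in the test $(X;Y,Z)$. In a new gene, with probability at least $1-n^{-4}$, every lineage at $q$ contains at most $C\ell^2$ members of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N_X,N_Y$ be the lineage counts at $X\vee Y$, and let $N_0$ be their minimum. A Kingman tree on $N\ge2$ leaves has on average at least $N/3$ cherries~\cite{MS}. By symmetry, the tree on these $N_X+N_Y$ lineages has on average at least $2N_XN_Y/(3(N_X+N_Y))\ge N_0/3$ cherries joining $X$ to $Y$. It never has more than $N_0$, so it has at least $N_0/6$ with probability at least $1/6$.

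Adding $o$ destroys at most one of these cherries, and the others are contacts. At least one contact always exists, so there are at least half as many contacts as cherries of this kind. By Lemma~\ref{lem:N} and the independence of $N_X$ and $N_Y$, each pilot gene attains the bound in (i) with probability at least $1/24$. All $r$ fail with probability at most $e^{-r/24}$.

(ii) Let $N_t$ count the lineages of a Kingman coalescent after time $t$, from any finite start. The holding times are exponential with rates $\binom j2$. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, we obtain for integers $k\ge8/t$
\[
\PP(N_t>k)\le e^{-k^2t/4}\prod_{j>k}\Big(1-\frac{k^2/4}{\binom j2}\Big)^{-1}\le e^{-k^2t/4+k}\le e^{-k^2t/8}.
\]
Put $\psi(t)=8/t+C\sqrt{\ell/t}$. By a union bound, with probability at least $1-\epsilon/6$ the following holds in every pilot gene: each clade has at most $1+\psi(t)$ lineages at each node a distance $t>0$ above its root. Assume this event.

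By symmetry we may take $R\subseteq R(X,Y)$. Contacts are disjoint subtrees. A lineage of $X$ or of $Y$ at $X\vee Y$ is also a subtree of the restricted gene tree, and it cannot contain a contact. It therefore meets at most one contact. Hence, in the chosen pilot gene, the members of $R$ lie in distinct lineages at $X\vee Y$, and $X$ has at least $\nu(X,Y)$ lineages there.

Fix $y\in R$ and $u>0$. The $y'\in R\setminus\{y\}$ for which $y\vee y'$ is at distance at least $u$ below $X\vee Y$ lie, with $y$, in one clade rooted that far below. So there are at most $\psi(u)$ of them. Let $\rho$ be the distance from $X\vee Y$ to $q$. If $\rho>0$, then $q=X\vee Z$, so $X$ has at least $\nu$ lineages at $q$ in some pilot gene, and $\nu-1\le\psi(\rho)$. Writing $t(y,y')$ for the distance from $y\vee y'$ to $q$, we conclude that
\begin{equation}\label{eq:row}
\sum_{y'\in R\setminus\{y\}}\min\{1,t(y,y')\}\le\int_0^1\min\{n,\psi(u)\}\,du+(\nu-1)\min\{1,\rho\}\le\Lambda,\qquad\Lambda=C\ell .
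\end{equation}

In a new gene, let $M_y$ count the other members of $R$ in the lineage of $y$ at $q$. Apply the pair-clock construction to $j+1$ given individuals only. If they share a lineage at $q$, the clocks that rang below $q$ contain a spanning tree on them. The clock of $y,y'$ rings below $q$ with probability at most $\min\{1,t(y,y')\}$. There are $(j+1)^{j-1}$ trees on $j+1$ labeled vertices. Rooting each at $y$ and summing over the other individuals with \eqref{eq:row}, leaves first, gives
\[
\E\big[M_y(M_y-1)\cdots(M_y-j+1)\big]\le(j+1)^{j-1}\Lambda^j .
\]
Thus $\PP(M_y\ge j+2(j+1)\Lambda)\le2^{-j}$. Take $j=\lceil5\log_2n\rceil$ and sum over $y$.
\end{proof}

From now on we condition on pilot genes with these properties. Fix a test $(X;Y,Z)$ and let $q=X\vee Y\vee Z$. Call a lineage \emph{pure} if it is a subset of $X$. For $y\in Y\cup Z$ write $W_X(y)=W^-(y)+W^+(y)$, where $W^-(y)$ counts the mergers of the lineage of $y$ with pure lineages below $q$. The remainder $W^+(y)$ is the same for all members of a lineage at $q$. Define $U_R^+$ and $U_{R'}^+$ like $U_R$ and $U_{R'}$, with $W^+$ in place of $W_X$.

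\begin{lemma}[Noise]\label{lem:noise}
For suitable $C_1$, we have $\PP\big(\big|\sqrt{U^+_R}-\sqrt{U^+_{R'}}\big|>\kappa\big)\le0.01$. If $XY|Z$ is false in $S$, a batch votes for $(X;Y,Z)$ with probability at most $0.01$.
\end{lemma}

\begin{proof}
In one gene, let $L_1,\dots,L_k$ be all the lineages at $q$ that are not pure. Let $w_i$ count the subtrees with all leaves in $X$ that hang off the path from $L_i$ to $o$. Then $W^+(y)=w_i$ for $y\in L_i$. Permuting the $L_i$ does not change which subtrees above them have all leaves in $X$. Hence $(w_i)$ is exchangeable given the history below $q$.

Condition on that history and on the multiset of the $w_i$, whose average we call $\bar w$. Put $\mu_i=|L_i\cap R|/\nu$. The sum $\sum_i\mu_iw_i$ has conditional mean $\bar w$. Sampling without replacement has nonpositive covariances, so its conditional variance is at most
\[
\Big(\sum_i\mu_i^2\Big)\frac1k\sum_iw_i^2\le(\max_i\mu_i)(\max_iw_i)\,\bar w .
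\]
By Lemmas~\ref{lem:depth} and~\ref{lem:pilot}(ii), this is at most $C\ell^3\bar w/\nu$ outside an event of probability $2n^{-4}$. It is always at most $n^2$.

Condition in this way on every gene of the batch, and put $\bar U=\sum(1/n+\bar w)\ge s/n$. The genes are independent, so
\[
\E\Big(\sqrt{U_R^+}-\sqrt{\bar U}\Big)^2\le\E\frac{(U_R^+-\bar U)^2}{\bar U}\le\frac{C\ell^3}\nu+\frac{n^2\cdot2sn^{-4}}{s/n}\le\frac{C\ell^3}\nu .
\]
The same holds for $R'$ with the same $\bar U$. Choose $C_1$ so that $\E\big(\sqrt{U^+_R}-\sqrt{U^+_{R'}}\big)^2\le C_1\ell^3/\nu$, and apply Markov's inequality.

If $XY|Z$ is false, then $q=X\vee Y$, so $U_R=U_R^+$. Since $U_{R'}\ge U^+_{R'}$, the second assertion follows.
\end{proof}

In the next two lemmas, $A$ and $B$ are the children of an internal branch $e$, and $X=A$.

\begin{lemma}[Background]\label{lem:mean}
For $y\in B$ we have $\E W_A(y)\le Ca\tau\log n$.
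\end{lemma}

\begin{proof}
Let $\widetilde W(y)$ count all mergers of the lineage of $y$ with pure lineages, and define $\widetilde W(o)$ likewise. Then $W_A(y)\le\widetilde W(y)+\widetilde W(o)$. This is clear for subtrees on the two arms of the path. If the subtree pointing toward the gene tree root has all leaves in $A$, then the first merger after $y$ meets $o$ is with a pure lineage, and this merger accounts for it. Let $\Pi(t)$ be the number of pure lineages at distance $t$ above $v$. Then $\E\widetilde W(o)\le\int_0^\infty\E\Pi(t)\,dt=\E\widetilde W(y)$, so it suffices to bound the latter.

Let $t^*$ attain the minimum in \eqref{eq:def}. Since $\Pi(t)\le N_A$, the mergers before $t^*$ contribute at most $2a\tau$. At $t^*$, let $N'\ge1$ be the number of lineages on the path that are not pure, including those joining exactly there. Put $N=\Pi(t^*)+N'$, and restrict the future to these $N$ lineages. Every later merger counted by $\widetilde W(y)$ remains a merger with a pure lineage after restriction. In the restricted tree, $y$ undergoes on average at most $2\log n$ mergers. By symmetry among the other $N-1$ lineages, each partner is pure with probability at most $\Pi(t^*)/(N-1)\le\min\{1,N_A/N'\}$. It remains to show that
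\[
\E\min\{1,N_A/N'\}\le4a\tau .
\]

If $a>K(t^*)/2$, then $2a\tau\ge1$ and we are done. Otherwise, mix the measures of Lemma~\ref{lem:N} for $B$ and for the $V_i$ with $t_i\le t^*$, using weights proportional to $b$ and the $\lambda_i$. Two draws already share a lineage on reaching the path with probability $1/(K(t^*)-a)$. They merge on the path before $t^*$ with probability at most $t^*$. Hence $\E[1/N']\le t^*+2/K(t^*)\le2\tau$. By restriction to the individuals outside $A$, the same bound holds given $N_A$. Therefore $\E[N_A/N']\le4a\tau$.
\end{proof}

\begin{lemma}[Signal]\label{lem:signal}
Put $\gamma=e^{-2C_0}$ and suppose $a\ge b$. Let $Z$ be a clade disjoint from $A\cup B$ for which the test $(A;B,Z)$ has $\nu\ge\gamma^2b/24$. If $C_3$ is large enough, each batch votes for this test with probability at least $0.97$.
\end{lemma}

\begin{proof}
Let $g=\min\{f,1/a\}$. By \eqref{eq:tau}, we have $g\le2\tau$ and $\tau/(g^2ab)\le\max\{1,1/I(e)\}$. So \eqref{eq:s} gives
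\begin{equation}\label{eq:sg}
s\,abg^2/\tau\ge C_3\ell^4,\qquad s\,abg\ge C_3\ell^4/2 .
\end{equation}
Let $\alpha$ and $\beta$ range over the lineages of $A$ and of $B$ at $v$, and put $\mu_\beta=|\beta\cap R|/\nu$. Let $\mathcal E$ be the event that $N_A\ge a/2$, $N_A+N_B\le32a$ and $\max_\beta\mu_\beta\le C\ell^2/\nu$. By Lemmas~\ref{lem:N} and~\ref{lem:pilot}(ii), $\PP(\mathcal E)\ge\frac12-\frac18-n^{-4}\ge\frac14$.

Start new pair clocks for the lineages at $v$. Call $(\alpha,\beta)$ \emph{isolated} if its clock rings within distance $g$ and no other clock involving $\alpha$ or $\beta$ does. An isolated pair merges on $e$, and so below $q$. Therefore the sum over the batch of
\[
Q=\one_{\mathcal E}\sum_{\alpha,\beta}\mu_\beta\,\one\{(\alpha,\beta)\text{ is isolated}\}
\]
is at most $U_R-U_R^+$. On $\mathcal E$, each pair is isolated with conditional probability at least $(1-e^{-g})e^{-64}$. Hence $\E Q\ge cag$. Replacing isolation by the independent events that the clocks ring within $g$ gives
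\[
\E Q^2\le C(ag)^2+Cag\,\ell^2/b .
\]
By Chebyshev's inequality, \eqref{eq:s} and \eqref{eq:sg}, we have $U_R-U_R^+\ge c\,sag$ with probability at least $0.99$. By Lemma~\ref{lem:mean}, the bound $a\tau\ge1/n$ and Markov's inequality, $U_R\le Csa\tau\ell$ with probability at least $0.99$. On both events,
\[
\Big(\sqrt{U_R}-\sqrt{U_R^+}\Big)^2\ge\frac{(U_R-U_R^+)^2}{4U_R}\ge\frac{c\,sag^2}{\tau\ell}\ge\frac{c\,C_3\ell^3}b>4\kappa^2 .
\]
Finally, $U_{R'}=U^+_{R'}$ because $q=A\vee Z$. The result now follows from Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the pilot genes, the batches are independent. Each majority vote covered by Lemma~\ref{lem:noise} or~\ref{lem:signal} therefore goes the wrong way with probability at most $e^{-cr}$. For large $C_2$, with probability at least $1-\epsilon$, none of these votes goes wrong and the events of Lemmas~\ref{lem:depth} and~\ref{lem:pilot} concerning $\hat h$ and the pilot genes hold. Assume this.

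\emph{Step 1: certified triples of clades are true.} For votes this is Lemma~\ref{lem:noise}. If $\hat h(X,Y)>\hat h(X,Z)+2C_0$, then $\lambda(X,Y)>\lambda(X,Z)$. So $X\vee Y$ is strictly below $X\vee Z$, which means $XY|Z$.

\emph{Step 2: domination has no cycles.} The same strictly increasing map takes $\lambda(X,Z)$ to $\lambda(X,o)$ and $\lambda(Z,X)$ to $\lambda(Z,o)$. Hence the two terms of
\[
h(X,Z)-h(Z,X)=2\log\frac{\lambda(X,Z)}{\lambda(Z,X)}+2\log\frac{\lambda(X,o)}{\lambda(Z,o)}
\]
have the same sign. If $X$ dominates $Z$, the sum is positive, so $\lambda(X,o)>\lambda(Z,o)$. If it does not, the sum is at most $4C_0$, so $\lambda(Z,X)\ge\gamma\lambda(X,Z)$.

Suppose now that all current clusters are clades and that there are at least three.

\emph{Step 3: sibling clusters are admissible.} Let $A,B$ be sibling clusters with $a\ge b$. The branch above them is internal. Let $Z$ be another cluster, and suppose some $Y\in\{A,B\}$ does not dominate $Z$. If neither comparison of depths certifies $AB|Z$, then $\lambda(A,Z)\ge\gamma a$ and $\lambda(B,Z)\ge\gamma b$. By Step 2,
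\[
\lambda(Z,A)=\lambda(Z,Y)\ge\gamma\lambda(Y,Z)\ge\gamma^2b .
\]
Lemma~\ref{lem:pilot}(i) then gives $\nu\ge\gamma^2b/24$ in the test $(A;B,Z)$, which passes by Lemma~\ref{lem:signal}. In either case $AB|Z$ is certified.

\emph{Step 4: the algorithm merges siblings.} Admissible pairs exist by Step 3. Among their members choose a cluster minimizing $\lambda(\cdot,o)$. By Step 2 it dominates no such member, so an admissible pair containing it satisfies the merging rule.

Conversely, let $\{X,Y\}$ be admissible but not a sibling pair. At least three clusters lie below $X\vee Y$, and some two of them are siblings. One of these two, say $Z$, is neither $X$ nor $Y$. The triple $XY|Z$ is false, so it is not certified. Hence both $X$ and $Y$ dominate $Z$. But $Z$ belongs to an admissible pair by Step 3, so $\{X,Y\}$ violates the merging rule.

By induction, every merger creates a clade, and the output is the topology of $S$.
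\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We interpolate between $S/e$ and $S$ and bound the Fisher information along the way.

\begin{proof}
We may assume $f>0$. For $\theta\in[0,f]$, let $S_\theta$ give $e$ length $\theta$ and add $f-\theta$ to its two child branches. Let $p_\theta$ be the law of the rooted topology $G$; it is positive and smooth in $\theta$. Define $a_\theta,b_\theta,K_\theta,\tau_\theta$ in $S_\theta$. We have $a_\theta\le a$, $b_\theta\le b$ and $t_i-(f-\theta)\ge t_i\theta/f$. Thus, for $\theta>0$, we get $K_\theta(t)\le K(tf/\theta)$ and
\begin{equation}\label{eq:tt}
\tau_\theta\ge\tau\theta/f .
\end{equation}

\emph{Step 1: the derivative.} Fix $\theta\in(0,f)$ and work in $S_\theta$. Let $\F$ be the history of $A$, $B$ and all the $V_i$ until they reach the path above $v$. Given $\F$, run pair clocks on the entering lineages. If $i$ and $j$ enter at distances $u_i$ and $u_j$ from $v$, their clock rings at $T_{ij}=\max\{u_i,u_j\}+\eta_{ij}$, where the $\eta_{ij}$ are independent $\mathrm{Exp}(1)$ variables. Let $M(t)$ count the lineages that have entered by distance $t$. Let $\alpha,\beta$ range over the lineages of $A$ and of $B$, which enter at distance $0$. Let $G^{\alpha\beta}$ be the topology obtained by resetting $T_{\alpha\beta}$ to $0$.

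Over the last $f$ units below the top of $e$, the transition matrix of the forest on $A\cup B$ is $e^{(f-\theta)\mathcal L_0}e^{\theta\mathcal L}$. Here the generator $\mathcal L$ allows all mergers, and $\mathcal L_0$ allows only mergers within $A$ or within $B$. The derivative of this matrix is $e^{(f-\theta)\mathcal L_0}(\mathcal L-\mathcal L_0)e^{\theta\mathcal L}$. Hence, for any function $F$ of the topology,
\begin{equation}\label{eq:der}
\sum_GF(G)\,\partial_\theta p_\theta(G)=\E\sum_{\alpha,\beta}\big(F(G^{\alpha\beta})-F(G)\big).
\end{equation}

Let $w=w_{\alpha\beta}$ be the earliest of the other clocks involving $\alpha$ or $\beta$. Put $\delta=n^{-7}$ and
\[
\xi_{\alpha\beta}=\frac{\one\{T_{\alpha\beta}<w\}\,\one\{w>\delta\}}{1-e^{-w}},\qquad\zeta_{\alpha\beta}=\xi_{\alpha\beta}-\one\{w>\delta\}.
\]
Given $\F$ and all other clocks, $\zeta_{\alpha\beta}$ has mean zero. Moreover, $G=G^{\alpha\beta}$ when $T_{\alpha\beta}<w$, and $G^{\alpha\beta}$ does not depend on $T_{\alpha\beta}$. Therefore
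\begin{equation}\label{eq:split}
\E[F(G^{\alpha\beta})-F(G)\mid\F]=\E[F(G)\zeta_{\alpha\beta}\mid\F]+\E\big[(F(G^{\alpha\beta})-F(G))\one\{w\le\delta\}\mid\F\big].
\end{equation}

\emph{Step 2: the remainder.} Given $\F$, consider the event that $\eta_{\alpha\beta}<n^{-2}$ and every other $\eta_{ij}$ exceeds $n^{-2}$. It has probability at least $1/(4n^2)$. Conditioning on it shifts all other clocks by $n^{-2}$ and makes $\alpha\beta$ ring first, so $G$ then has the law of $G^{\alpha\beta}$. It follows that
\[
\E[F(G^{\alpha\beta})^2\mid\F]\le4n^2\,\E[F(G)^2\mid\F].
\]
Also $\PP(w\le\delta\mid\F)\le2n\delta$. By Cauchy--Schwarz, the last terms of \eqref{eq:split} contribute to \eqref{eq:der} at most
\[
n^2\sqrt{2n\delta}\,(2n+1)\,(\E F(G)^2)^{1/2}\le C(\E F(G)^2)^{1/2}
\]
in absolute value.

\emph{Step 3: the main term.} If the pairs $\alpha\beta$ and $\alpha'\beta'$ are disjoint, then $\zeta_{\alpha'\beta'}$ does not depend on $T_{\alpha\beta}$. So $\E[\zeta_{\alpha\beta}\zeta_{\alpha'\beta'}\mid\F]=0$. If the pairs share exactly one index, then $\xi_{\alpha\beta}\xi_{\alpha'\beta'}=0$, since each clock would have to precede the other. So $\zeta_{\alpha\beta}\zeta_{\alpha'\beta'}\le1$.

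The conditional density of $w$ at $t$ is at most its hazard rate, which is at most $2M(t)$. Put $M^*=M(\tau_\theta/2)$. Using $(1-e^{-w})^{-1}\le1+1/w$ and splitting at $w=\tau_\theta/2$, we get
\[
\E[\zeta_{\alpha\beta}^2\mid\F]\le\E\Big[\frac{\one\{w>\delta\}}{1-e^{-w}}\Bigm|\F\Big]\le1+\frac2{\tau_\theta}+2M^*\log\frac1\delta .
\]
Each pair shares an index with fewer than $N_A+N_B\le M^*$ others. Lemma~\ref{lem:N} and the independence of the entering clades give
\[
\E[N_AN_B]\le4ab,\qquad\E[N_AN_BM^*]\le8ab\,K_\theta(\tau_\theta/2)\le16ab/\tau_\theta .
\]
The last step uses $\tau_\theta\le\tau_\theta/2+1/K_\theta(\tau_\theta/2)$. Altogether,
\[
\E\Big(\sum_{\alpha,\beta}\zeta_{\alpha\beta}\Big)^2\le\frac{Cab\log n}{\tau_\theta}.
\]

\emph{Step 4: conclusion.} By Cauchy--Schwarz, the square of \eqref{eq:der} is at most $Cab\,\tau_\theta^{-1}\log n\cdot\E F(G)^2$. Taking $F=\partial_\theta p_\theta/p_\theta$ bounds the Fisher information $J(\theta)=\sum_G(\partial_\theta p_\theta)^2/p_\theta$ by $Cab\,\tau_\theta^{-1}\log n$. With \eqref{eq:tt},
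\[
\big\|\sqrt{p_f}-\sqrt{p_0}\big\|_2\le\frac12\int_0^f\sqrt{J(\theta)}\,d\theta\le C\sqrt{\frac{ab\log n}\tau}\int_0^f\sqrt{\frac f\theta}\,d\theta\le C\sqrt{I(e)\log n}.
\]
This is \eqref{eq:hell}. The total variation distance between the $m$-fold products is at most $\sqrt m\,\|\sqrt{p_f}-\sqrt{p_0}\|_2$~\cite[Section 2.4]{Tsybakov}, which is at most $0.1$ for small $c$.

To obtain $S'$, exchange $B$ and $V_1$, with their stems, in $S/e$. This does not change the gene tree law. Then give the zero-length branch a positive length so small that the $m$-fold laws under $S$ and $S'$ are within $0.2$. The error probabilities of any method on these two trees sum to at least $0.8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:astral}}\label{app:astral}

\begin{proof}
Let $D$ be the set of individuals outside $A\cup B\cup V_1$; it contains $o$. For one gene, let $\Delta$ be the average of $\one\{xy|zw\}-\one\{xz|yw\}$ over $(x,y,z,w)\in A\times B\times V_1\times D$, where the indicators refer to the induced quartet of the gene tree. Exchanging $B$ and $V_1$ in $S$ changes only these quartets. So ASTRAL* errs if the sum of $\Delta$ over the genes is negative. The three quartet topologies have probabilities $1-\frac23e^{-f}$, $\frac13e^{-f}$ and $\frac13e^{-f}$~\cite{ADR}. Hence $\E\Delta=1-e^{-f}\le f$. We may assume $f\le1/4$, since otherwise the stated range is empty.

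Given the history below $v$, write $\Delta=\sum_{\alpha,\beta}x_\alpha y_\beta k_{\alpha\beta}$. Here $x_\alpha=|\alpha|/|A|$, $y_\beta=|\beta|/|B|$, and $k_{\alpha\beta}$ is the average over $z,w$ for the lineages $\alpha,\beta$ at $v$. By restriction, the law of a subarray of $(k_{\alpha\beta})$ does not depend on that history, and we may enlarge the array by adding lineages at $v$. Any two distinct entries thus belong to an arbitrarily long exchangeable sequence, along a row, a column or a diagonal. Their covariance is therefore nonnegative. Writing $k$ for a single entry, Jensen's inequality and Lemma~\ref{lem:N} give
\[
\sigma^2:=\Var\Delta\ge\Var k\cdot\E\sum_{\alpha,\beta}x_\alpha^2y_\beta^2\ge\Var k\cdot\E\frac1{N_AN_B}\ge\frac{\Var k}{4ab}.
\]

Let $\mathcal E$ be the event that $\alpha$ and $\beta$ have merged within distance $u=1/100$ of $v$, so $\PP(\mathcal E)=1-e^{-u}$. Fix $z,w$. On $\mathcal E$ the quartet is $\alpha\beta|zw$, unless two mergers among these four lineages occur within distance $u$. The first merger has rate at most $6$ and the second at most $3$, so the exception has probability at most $9u^2$. Hence $\E[k\one_{\mathcal E}]\ge\PP(\mathcal E)-18u^2\ge\PP(\mathcal E)/2$. Since $\E k\le1/4$, we get $\Var k\ge\PP(\mathcal E)/16$. Thus $\sigma^2\ge c/(ab)$.

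The Berry--Esseen theorem~\cite{Durrett} bounds the error of the normal approximation to the distribution function of a sum of $m$ copies of $\Delta$ by $3\E|\Delta-\E\Delta|^3/(\sigma^3\sqrt m)$. As $|\Delta|\le1$, this is at most $6/(\sigma\sqrt m)$. With $\Phi$ the standard normal distribution function, the sum is negative with probability at least
\[
\Phi\big(-f\sqrt m/\sigma\big)-6/(\sigma\sqrt m).
\]
This is at least $0.4$ in the stated range.
\end{proof}

\section{Calculations for the model species trees}\label{app:model}

\begin{proof}[Proof of Claim~\ref{cl:shape}]
Suppose that $M$ species have their parent nodes within distance $\rho$ of $v$. They are divided among $A$, $B$ and the $V_i$ with $t_i\le\rho$. If one of these clades holds $M'\ge1$ of them, two uniform draws from those $M'$ share a lineage on reaching the path with probability at most $1/M'+\rho$. By Lemma~\ref{lem:N}, that clade satisfies $1/(2\lambda)\le\E[1/N]\le1/M'+\rho$. Hence $\lambda\ge M'/(2+2\rho M)$. Summing over the clades gives
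\begin{equation}\label{eq:ball}
K(\rho)\ge\frac M{2+2\rho M},\qquad\text{so}\qquad\tau\le3\rho+\frac2M .
\end{equation}

\emph{Balanced tree.} Let $j=\lceil\log_2(1/f)\rceil$. For nodes at most $j$ levels above the tips, \eqref{eq:ball} with $M=2^j$ and $\rho=2jf$ gives $\tau\le Cjf$. At level $j$ these species all lie below $v$, so the same argument gives $a+b\ge c/(jf)$. The value of $a+b$ at each level is the image of the previous one under a fixed increasing map, starting from the least possible value $2$. It is therefore nondecreasing, and $\tau\le1/(a+b)\le Cjf$ at higher levels too. Thus $I(S)\ge cf/j$. At a lowest branch, $a=b=1$ and $K(t)\le1+2^{1+t/f}$. Considering $t$ above and below $\frac f2\log_2(1/f)$ gives $\tau\ge cjf$. So $I(S)\le Cf/j$.

\emph{Caterpillar.} At every node we may take $\rho=\sqrt f$ and $M\ge f^{-1/2}/2$ in \eqref{eq:ball}. So $I(S)\ge cf^{3/2}$. At the lowest branch, $a=b=1$ and $K(t)\le3+t/f$. So $\tau\ge c\sqrt f$ and $I(S)\le Cf^{3/2}$.

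\emph{Quartet on a long stem.} For the branch in question, $ab\le2$, and $K(t)\le4$ for $t<1$. So $\tau\ge1/4$ and $I(S)\le8f^2$. Also $I(S)\ge2f^2$.

\emph{Relabelings.} Contract the lowest branch of the caterpillar, or two sibling lowest branches of the balanced tree. The upper bounds on $K$ above only count individuals, so they still hold after the first contraction. By \eqref{eq:hell} and the triangle inequality, the contracted tree is within squared Hellinger distance $CI(S)\log n$ of $S$. Its gene tree law is invariant under permutations of the species at the polytomy, since each has a single individual. Some such permutation changes the topology of $S$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:ind}]
Here $1/a=1/b=1-e^{-t}+e^{-t}/k\asymp1/k_*$. The third species has $\lambda_1\le a$, so $2a\le K\le3a+1$. Hence $\tau\asymp1/a$ and $I(S)\asymp f^2a^3\asymp f^2k_*^3$.
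\end{proof}

\end{document}
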